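# Lower Bounds for Randomized Online Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for the online $K$-bounded unsplittable flow problem. The network is known in advance, every demand is at most $\frac1K$ times the smallest capacity, and the goal is to maximize the accepted demand. Azar and Regev gave an $O(KD^{1/K})$-competitive randomized algorithm, where $D\le n$ bounds the length of a route. Their matching lower bound covers only deterministic algorithms.

We consider all integers $K\ge2$, with $D$ and $n$ at least $C^K$ for an absolute constant $C$. First, every randomized algorithm has ratio $\Omega(K(D/\log D)^{1/K})$ on suitable large networks, directed or undirected, even if it may preempt and reroute. The known bound is therefore optimal up to a factor $O((\log D)^{1/K})$, which is constant for $K\ge\log\log D$. Second, on acyclic networks with $n$ vertices every randomized algorithm has ratio $\Omega(Kn^{1/(\gamma_KK)})$, where $\gamma_K\to3$. Hence an $O(\log n)$ ratio in directed networks requires logarithmic capacities, even with randomization. For fixed $K$ the same exponent holds with preemption. Finally, we obtain the tight bounds $\Omega(Kn^{1/K})$ for randomized algorithms when requests prescribe their routes, and $\Omega(KD^{1/(K-1)})$ for deterministic algorithms when demands vary.

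## 1 Introduction

In the online unsplittable flow problem (UFP), a capacitated graph with $n$ vertices is fixed and known. Requests, each consisting of a source, a sink and a demand, are revealed one at a time. The algorithm must at once either reject the request or assign it one path with enough free capacity. We study the unweighted version, where the profit of a request is its demand. An instance is *$K$-bounded* if no demand exceeds $\frac1K$ times the minimum capacity. We write $D$ for a bound on the number of edges in a route.

**Previous results:** Awerbuch, Azar and Plotkin [2] gave a deterministic $O(\log n)$-competitive algorithm for $K=\Omega(\log n)$. Azar and Regev [5] treated every $K\ge2$, with three online algorithms.

- $EKROUTE$ is deterministic and $O(KD^{1/K})$-competitive when all demands lie between $\frac1{K+1}$ and $\frac1K$ times the minimum capacity.
- $BKROUTE$ is deterministic and $O(KD^{1/(K-1)})$-competitive for all $K$-bounded inputs.
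- $ONLINECKROUTE$ tosses one coin and is $O(KD^{1/K})$-competitive for all $K$-bounded inputs.

Sharpening a bound of [2], they also proved a deterministic lower bound of $\Omega(Kn^{1/K})$ on a line.

That lower bound does not extend to randomized algorithms. On a line with equal capacities and equal demands, the classification method of [3] achieves ratio $O(\log n)$. For general networks, Bartal, Fiat and Leonardi [6] proved a randomized lower bound of $n^{\Omega(1)}$ when $K=1$. Their network forces crossing paths to share an edge, which is no longer an obstacle at capacity two. For directed networks and constant $K$, a hardness factor of $n^{\Omega(1/K)}$ is known [9], but it rests on a complexity assumption and limits only efficient algorithms. To our knowledge, no unconditional superlogarithmic lower bound for randomized online routing was known for any $K\ge2$.

More is known when a request names the exact set of at most $D$ resources that it needs. Fotakis, Platanos and Tolias [10] proved a bound of $\Omega((D/\log D)^{1/(K+1)})$, which holds even for independent stochastic arrivals. For preemptive vector packing, Chan, Jiang, Tang and Wu [7] proved $\Omega(D/\log D)$ for large items and $\Omega(\log D/\log\log D)$ for arbitrarily small items. These constructions do not give the algorithm a choice of route.

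**Our results:** We show that, as a function of $D$ and $K$, further randomization can improve the guarantee of [5] very little. Below, $K\ge2$ is an integer, and $D$ and $n$ are at least $C^K$ for an absolute constant $C$. No bound on running time is assumed.

- **Path length** (Theorem 5.1). Every randomized algorithm has ratio $\Omega(K(D/\log D)^{1/K})$, even with preemption and rerouting. This holds both in acyclic and in undirected networks, whose size need not be polynomial in $D$. It matches [5] up to a constant when $K\ge\log\log D$.
- **Network size** (Theorem 6.1). In acyclic networks every randomized algorithm has ratio $\Omega(Kn^{1/(\gamma_KK)})$, where $\gamma_K\to3$. The optimal ratio in directed networks is thus $K\cdot n^{\Theta(1/K)}$, and the capacity assumption of [2] is necessary there for randomized algorithms too. With preemption the bound is $2^{-O(K)}n^{1/(\gamma_KK)}$.
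- **Prescribed routes** (Theorem 3.1). If each request specifies its path in a directed network, every randomized algorithm has ratio $\Omega(Kn^{1/K})$. This is tight.
- **Deterministic algorithms** (Theorem 7.1). With unequal demands the ratio is $\Omega(KD^{1/(K-1)})$. So $BKROUTE$ is optimal, and the coin of $ONLINECKROUTE$ cannot be removed.

The first three results use only unit demands.

**Techniques:** Our adversary decides whether a request belongs to the offline solution only after the algorithm has answered it. This device is familiar from online independent set [11], and amplifying such a gap by recursion is the method of [6]. The use of $(K+1)$-cliques as resources appears in [8, 4]. To control the routes we borrow from offline lower bounds: random merging of paths together with a labeling that rules out detours [9], and high girth in the undirected case [1].

Offline instances are built for one set of requests, whereas our network must be fixed before the hidden solution is drawn. We therefore merge paths by a random coloring that keeps *every* possible hidden solution feasible, while any $K+1$ mutually conflicting requests still meet often. A single inequality (Lemma 4.2) then constrains all feasible solutions at once. Applied directly, it gives the bound in terms of $D$. Applied at each step, it shows that the algorithm must play a simple abstract game at almost every place in the network, which gives the bounds in terms of $n$.

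## 2 Notation

We write $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. Throughout, $K\ge2$ is an integer and $C$ is a sufficiently large absolute constant. Constants hidden by $O$ and $\Omega$ are absolute. Unless stated otherwise, demands and profits are 1 and capacities are $K$.

Let $ALG$ be the profit of the online algorithm and $OPT$ the best offline profit. An algorithm is *$\rho$-competitive* on a network if $OPT\le\rho\cdot\mathbb E[ALG]$ for every fixed request sequence. It follows that $\rho\ge\mathbb E[OPT]/\mathbb E[ALG]$ for any random sequence that is independent of the algorithm's coins. In statements involving $D$, the offline solution uses paths of at most $D$ edges, while the online algorithm may use paths of any length.

Algorithms are non-preemptive unless we say otherwise. A *preemptive* algorithm may drop or reroute accepted requests at any time, and earns the profit of those it holds at the end. A rejected or dropped request is lost for good.

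## 3 A Lower Bound for Prescribed Routes

We start with the variant in which a request must be accepted on a specified path or not at all. The analysis of $EKROUTE$ applies unchanged to this variant and gives ratio $O(Kn^{1/K})$ for our demands. The short proof below shows where both factors come from.

**Theorem 3.1** *For $n\ge C^K$ there is a directed network with $n$ vertices and minimum capacity $K$ on which every randomized algorithm for prescribed routes has competitive ratio $\Omega(Kn^{1/K})$.*

**Proof:** Let $T=\lfloor Kn^{1/K}/(6e)\rfloor\ge K$. A *resource* is a $(K+1)$-element subset of $[T+K]$, and it has capacity $K$. There are $T$ rounds. After each round a fair coin declares it good or bad. Round $i$ consists of $K$ identical requests. They need every resource that contains $i$ and contains no good round earlier than $i$.

Different good rounds need disjoint sets of resources, so $\mathbb E[OPT]\ge KT/2$. Now take any $K+1$ requests from bad rounds. Their rounds, padded with numbers larger than $T$, form a resource that all of them need. So the algorithm accepts at most $K$ requests in bad rounds. The coin of a round is independent of the decisions made in it, and hence $\mathbb E[ALG]\le2K$. The ratio is at least $T/4$.

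It remains to realize the requests as simple paths. Each number lies in $\Delta=\binom{T+K-1}{K}\ge T$ resources. Greedily color the resources with $(K+1)\Delta$ colors so that intersecting resources differ, and call this coloring $a$. A color class has at most $T$ members. So there is a second coloring $b$, with $(K+2)\Delta$ colors, in which two resources differ whenever they intersect or agree under $a$.

Represent resource $E$ by an edge $(x_{a(E)},y_{b(E)})$ of capacity $K$. These edges are distinct, and those needed by one request have no common endpoints. Add all edges $(y_j,x_i)$ with capacity $KT$, and use them to join the edges of each request into a simple path. The number of vertices is at most $(2K+3)\Delta\le3^K(2eT/K)^K\le n$. Here and later we pad with isolated vertices. ■

In this network an algorithm that could choose its routes would simply bypass the resources. The next section builds networks in which it cannot.

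## 4 The Construction

### 4.1 Types

Fix a number of *levels* $h$, a *width* $w\ge2$, and integers $T_i,q_i\ge2$ for $i\in[h]$. A *type* is a tuple $v=(v_1,\dots,v_h)$, where $v_i$ is a nonempty word over $[w]$ of length at most $T_i$. The number of types is
$$N\le\prod_i2w^{T_i}.$$
Two distinct types *conflict* if, in the first coordinate where they differ, neither word is a prefix of the other. A *clique* is a set of pairwise conflicting types.

The following random procedure outputs a sequence of types.

> $PRESENT(v_1,\dots,v_{i-1})$:
> - let $\beta$ be the empty word
> - repeat the following *round* $T_i$ times:
>   - for $a=1,\dots,w$: if $i=h$, output $(v_1,\dots,v_{i-1},\beta a)$; otherwise call $PRESENT(v_1,\dots,v_{i-1},\beta a)$
>   - choose $a\in[w]$ uniformly at random
>   - declare $\beta a$ *good* and the other $w-1$ words of the round *bad*, and set $\beta\leftarrow\beta a$

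A *run* is a call with the empty tuple. It outputs $P=\prod_iwT_i$ distinct types. An output type is *good* if all its coordinates were declared good by the calls that produced them, and *bad* if all were declared bad.

Within one call, the good words are prefixes of one another, and every nonempty proper prefix of a presented word is good. Consequently the $\prod_iT_i$ good types are pairwise non-conflicting, and the bad types form a clique.

We next define a random partition of all $N$ types, unrelated to any run. For each $i\in[h]$, give every tuple $(v_1,\dots,v_i)$ an independent uniform color in $[q_i]$. A type thus has a vector of $h$ colors. Call $v$ *inactive* if, for some $i$ and some nonempty proper prefix $v'$ of $v_i$, the tuples $(v_1,\dots,v_{i-1},v')$ and $(v_1,\dots,v_i)$ have the same color. Otherwise $v$ is *active*. Active types with equal color vectors form a *block*, and every inactive type is a block by itself.

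For a multiset $f$ of types, let $\pi(f)$ be the probability that some block contains more than $K$ members of $f$, counted with multiplicity.

**Lemma 4.1** *Every block is a clique. Moreover, suppose that $f$ has $K+1$ members in a clique of types output by one run. Then*
$$\pi(f)\ge\delta_0:=\prod_{i=1}^hq_i^{-(K+1)}4^{-s_i/q_i},$$
*where $s_1=T_1$ and $s_i=(K+1)T_i$ for $i>1$.*

**Proof:** Suppose $u$ and $v$ first differ in coordinate $i$, and $u_i$ is a prefix of $v_i$. If their $i$th colors agree, then $v$ is inactive. So they never share a block.

For the second claim, let $v$ range over the types of the $K+1$ members. Require each tuple $(v_1,\dots,v_i)$ to have color 1. Require each tuple $(v_1,\dots,v_{i-1},v')$, with $v'$ a nonempty proper prefix of $v_i$, to have another color. Because the types form a clique, no tuple is subject to both requirements.

At level $i$ there are at most $K+1$ requirements of the first kind and at most $s_i$ of the second. For $i=1$ this holds because all the prefixes are good words of the outermost call. If all requirements are met, the $K+1$ members share a block. The bound follows from $1-1/q\ge4^{-1/q}$ for $q\ge2$. ■

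### 4.2 From Types to Networks

A *frame* has $R$ layers, each with $W\ge N$ *sites*, and a collection of *tracks*. A track has a type and visits one site in each layer. We require that at most one track of each type visit any site, and that each type have at least $W/4$ tracks.

Given a frame and a partition of the types at each site, we form a network as follows. For each site and each block of its partition, create a *block edge* with two new endpoints. Give each track its own source and sink. The *canonical path* of the track leads from its source to its sink through the $R$ block edges that contain its type at its sites, in layer order. New *connecting edges*, private to the track, join these pieces. A canonical path has $2R+1$ edges, and all capacities are $K$. In the directed version, all edges point in the direction of increasing layers.

A multiset $S$ of tracks is *feasible* if its canonical paths respect the capacities. For a site $y$, let $S_y$ be the multiset of types of the members of $S$ that visit $y$. Writing $\operatorname{avg}_y$ for the average over all $RW$ sites, we have
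$$\operatorname{avg}_y|S_y|=|S|/W.$$

**Lemma 4.2** *For every $R\ge2$ there are a directed and an undirected network of this form, each on its own frame, with the following properties.*

*(a) Every block at every site is a clique.*

*(b) Every feasible multiset $S$ that involves at most $P$ types satisfies*
$$\operatorname{avg}_y\pi(S_y)\le\frac{2+(|S|/W)\ln(2P)}{R}.$$

*(c) The directed network is acyclic and has at most $16R^3N^4$ vertices. The canonical path of a track is the only path from its source to its sink.*

*(d) In the undirected network, any routing of requests between the terminals of tracks that respects the capacities uses at most $KW$ non-canonical paths.*

**Proof:** We first obtain (a) and (b) for an arbitrary frame. Draw the partitions independently at all sites, as in Section 4.1. Lemma 4.1 gives (a).

Suppose $S$ violates the inequality in (b), so that $\sum_y\pi(S_y)>2W+|S|\ln(2P)$. This condition does not depend on the partitions drawn. The probability that $S$ is feasible is at most
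$$\prod_y(1-\pi(S_y))\le e^{-2W}(2P)^{-|S|}.$$
A fixed set of at most $P$ types has at most $PW$ tracks. The sum of $(2P)^{-|S|}$ over all multisets of these tracks is at most $(1-\frac1{2P})^{-PW}\le2^W$. There are at most $2^N\le2^W$ sets of types. So (b) fails with probability at most $(4/e^2)^W<1$, and we fix partitions for which it holds.

For (c), number the types $1,\dots,N$. The sites in each layer are the points of $[2RN]\times[2RN^2]$, so $W=4R^2N^3$. For each type $a$ and each $x\in[RN]\times[RN^2]$ there is a track that visits $x+i(a,a^2)$ in layer $i$. This is a frame. Its network is acyclic and has at most $2NRW+2NW\le16R^3N^4$ vertices.

A path between the terminals of a track of type $a$ makes $R-1$ moves between layers, with displacements $(a_i,a_i^2)$. These satisfy $\sum a_i=(R-1)a$ and $\sum a_i^2=(R-1)a^2$. Hence $\sum(a_i-a)^2=0$, and the path is canonical.

For (d), let $L=(2R+1)N$. Free groups are residually finite [12]: for any finite set of non-identity elements, some homomorphism to a finite group maps none of them to the identity. So there is a finite group $\Gamma$ with elements $g_{a,i}$, for $a\in[N]$ and $i\in[R]$, that satisfy no nonempty reduced relation of length at most $4L$.

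Let the sites of each layer be the elements of $\Gamma$. For each type $a$ and each $x\in\Gamma$, take a track that visits $xg_{a,i}$ in layer $i$. This is a frame with $W=|\Gamma|\ge N$. A cycle in the incidence graph of tracks and sites spells a reduced relation of the same length. That graph therefore has girth greater than $4L$.

We claim that every non-canonical path between the terminals of a track has at least $L$ edges. Otherwise its union with the canonical path contains a cycle of fewer than $2L$ edges. This cycle avoids the terminals, which have degree one. Collapse each site to a point. The connecting edges of the cycle now form a nonempty closed trail, which contains a cycle through distinct sites. At least two tracks contribute to it, since one track alone forms a path. Replace each maximal stretch along one track by the two incidences at its ends. The result is a closed non-backtracking walk of length less than $4L$ in the incidence graph, a contradiction.

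Every edge lies on one of the $NW$ canonical paths, so the total capacity is at most $KLW$. This leaves room for at most $KW$ non-canonical paths. ■

**The input.** We perform a run. Whenever it outputs a type, we issue $K$ requests between the terminals of each track of that type, and we call this batch a *step*. By property (a), the canonical paths of all tracks of good types are edge-disjoint. So in every run
$$OPT\ge\frac{KW}{4}\prod_iT_i,\tag{1}$$
and this profit is attained with paths of $2R+1$ edges.

## 5 A Lower Bound in Terms of the Path Length

**Theorem 5.1** *For $D\ge C^K$ there are a directed acyclic network and an undirected network, with all capacities $K$, on each of which every randomized preemptive algorithm has competitive ratio $\Omega(K(D/\log D)^{1/K})$.*

**Proof:** We use one level, with
$$q=q_1=\left\lfloor\tfrac1{144}(D/\log D)^{1/K}\right\rfloor\ge2,\qquad T=T_1=w=Kq.$$
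Types are now words, and $P=T^2$. There are $K$ times more rounds than colors. A given color avoids all good words with probability $2^{-\Theta(K)}$, which costs only a constant after taking the $K$th root. This is the source of the factor $K$.

We need a version of Lemma 4.1 that grows with the size of the multiset.

**Lemma 5.2** *Let $f$ be a multiset of bad words of one run, with multiplicities at most $K$. Then $\pi(f)\ge\delta\,(|f|-K)$, where $\delta=(4q)^{-K}/(4K^3)$.*

**Proof:** Scan the distinct words of $f$, and close a group as soon as its total multiplicity exceeds $K$. A group has at most $K+1$ distinct words and total multiplicity at most $2K$. At most $K$ members are left over. So the number $z$ of groups satisfies
$$\frac{|f|-K}{2K}\le z\le P=K^2q^2.$$
Keep $z'=\min\{z,q^K\}$ of the groups. Since $K\ge2$, we have $z'\ge z/K^2$.

Condition on the colors of the $T$ good words, and let $\lambda$ be the number of colors that none of them has. Then $\mathbb E[\lambda]=q(1-1/q)^{Kq}\ge q4^{-K}$. A bad word that receives one of these $\lambda$ colors is active.

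Each group is monochromatic in such a color with probability at least $\lambda q^{-(K+1)}$, independently of the other groups. Put $x=z'\lambda q^{-(K+1)}\le1$. Some group lies in one block with conditional probability at least $1-e^{-x}\ge x/2$. Taking expectations gives $\pi(f)\ge z'(4q)^{-K}/2\ge\delta(|f|-K)$. ■

Apply Lemma 4.2 with $R=\lceil4\ln(2P)/\delta\rceil$. We have $\ln(2P)\le4\log D$, $K^3\le3^K$ and $131\le12^K$. Hence
$$2R+1\le131K^3(4q)^K\log D\le(144q)^K\log D\le D.$$

We claim that a feasible multiset of tracks whose types are all bad in some one run has fewer than $2KW$ members. Otherwise take a submultiset $S$ with exactly $2KW$ members. Lemmas 5.2 and 4.2(b) give
$$\delta K\le\operatorname{avg}_y\pi(S_y)\le\frac{2+2K\ln(2P)}{R}\le\frac{3K\ln(2P)}R<\delta K,$$
which is impossible. We add at most $KW$ non-canonical paths, by (c) or (d). So for every possible run, any routing contains at most $3KW$ requests whose types are bad in that run.

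The $w$ words of a round are covered by the bad words of two possible runs, which make different choices in that round. Thus, when a round ends, the algorithm holds at most $6KW$ of its requests. The good word is then chosen uniformly. The expected number of held requests of that type is at most $6KW/w$, and this number cannot grow later.

Summing over the $T=w$ rounds and adding the requests of bad types, we get
$$\mathbb E[ALG]\le6KW+3KW=9KW.$$
By (1), the ratio is at least $T/36=Kq/36$. ■

On these instances the deterministic, non-preemptive algorithm $EKROUTE$ is $O(KD^{1/K})$-competitive. So for unit demands and capacities $K$, randomization, preemption and rerouting together improve the worst-case ratio by at most $O((\log D)^{1/K})$.

## 6 Lower Bounds in Terms of the Network Size

The networks of Section 5 are large because a type records the entire history. We now use many short levels instead.

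**Theorem 6.1** *There is a sequence of positive numbers $\gamma_K\to3$ such that the following holds for all $K\ge2$ and $n\ge C^K$.*

*(i) On some acyclic network with $n$ vertices and capacities $K$, every randomized algorithm has competitive ratio $\Omega(Kn^{1/(\gamma_KK)})$.*

*(ii) On some such network, every randomized preemptive algorithm has competitive ratio at least $2^{-O(K)}n^{1/(\gamma_KK)}$.*

### 6.1 The Clique Game

In the *clique game* with capacity $k$, a player watches a run and takes up to $k$ copies of each type when it is output. After every step, the player may hold at most $k$ copies in total from any clique. A preemptive player may also discard copies. The profit is the number of copies held at the end.

**Lemma 6.2** *Suppose that no player of the game with capacity $K$ has expected profit more than $V$. Let $R=\lceil2KP^4/\delta_0\rceil$. Then on the directed network of Lemma 4.2, every randomized algorithm has competitive ratio at least*
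$$\frac{K\prod_iT_i}{4(V+K)}.$$
*The same holds with preemptive players and preemptive algorithms. The network has at most $432K^3P^{12}N^4\delta_0^{-3}$ vertices.*

**Proof:** By (c), the requests held after any step form a feasible multiset $S$. It involves at most $P$ types, and $|S|\le KPW$. Say that a site $y$ is *violated* if $S_y$ has more than $K$ members in a clique. By Lemma 4.1 and (b), the fraction of violated sites after any given step is at most
$$\frac{2+KP\ln(2P)}{R\delta_0}\le\frac{2KP^2}{R\delta_0}\le\frac1{P^2}.$$
There are $P$ steps. So in every execution, at most a $1/P$ fraction of the sites are ever violated.

A fixed site $y$ defines a player. The player simulates the algorithm and holds $S_y$, except that it quits at the step in which $y$ would first be violated. This is a legal online player, and it discards only if the algorithm drops requests. For the final multiset $S$ we therefore have
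$$\mathbb E|S_y|\le V+KP\cdot\Pr[y\text{ is ever violated}].$$
Averaging over $y$ gives $\mathbb E[ALG]\le W(V+K)$, and the ratio follows from (1). The size bound follows from (c) and $R\le3KP^4/\delta_0$. ■

### 6.2 Non-preemptive Algorithms

**Lemma 6.3** *If $w=2$, a non-preemptive player of the game with $h$ levels and capacity $K$ has expected profit at most $2^hK$.*

**Proof:** When a type is output, none of the $h$ random choices that classify its coordinates has been made. So it turns out bad with probability $2^{-h}$, whatever has happened so far. The bad types form a clique, and the player holds at most $K$ copies of them. ■

**Proof of Theorem 6.1(i):** Given a real $g\ge2$, let $\ell=\lceil\log g/\log K\rceil$ and $T=\lceil2g^{1/\ell}\rceil$. Then
$$T\le2K,\qquad(T/2)^\ell\ge g,\qquad T^\ell\le3^\ell g.$$
Use $\ell+1$ levels and $w=2$. At the first level put $T_1=K$ and $q_1=2$. At the other levels put $T_i=q_i=T$. By Lemmas 6.2 and 6.3, the ratio is at least
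$$\frac{KT^\ell}{4(2^{\ell+1}+1)}\ge\frac{Kg}{12}.$$

For these parameters,
$$P=2K(2T)^\ell,\qquad N\le2^{K+1+(T+1)\ell},\qquad\delta_0^{-1}=2^{2K+1}(4T)^{(K+1)\ell}.$$
So the logarithm of the number of vertices is at most
$$O(K)+\ell\big(3(K+5)\log(4T)+4(T+1)\big)\le3(K+5)\log g+O(K\ell).$$
Since $\ell\le1+\log g/\log K$, this is at most $C_1K+\gamma'_KK\log g$, where $C_1$ is an absolute constant and $\gamma'_K=3+C_1/\log K$.

Choose $g$ to make the last expression equal to $\log n$. Then $g=\Omega(n^{1/(\gamma'_KK)})$, and $g\ge2$ because $n\ge C^K$. This proves (i) for any $\gamma_K\ge\gamma'_K$. ■

**Corollary 6.4** *Let $K=K(n)\ge2$. If a randomized non-preemptive algorithm is $O(\log n)$-competitive on all directed networks with $n$ vertices and capacities $K$, then $K=\Omega(\log n)$.*

**Proof:** Put $x=(\log n)/K$ and $\gamma=\sup_K\gamma'_K<\infty$. If $x\ge\log C$, the ratio is $\Omega(\frac{2^{x/\gamma}}{x}\log n)$. So $x$ must be bounded. ■

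### 6.3 Preemptive Algorithms

A preemptive player can try many recursive calls and keep the results of the luckiest. A bound on the expected profit of one call is then not enough, so we bound a high moment.

**Lemma 6.5** *Let $T_i=T$ at all $h$ levels, $w=KT$ and $p=\lceil\log(Tw)\rceil$. A preemptive player with capacity $K$ has expected profit at most $2^KA^h$, where $A=4p+4$.*

**Proof:** For $k\in[K]$, let $F_h(k)$ be the maximum of $\|X\|_p=(\mathbb EX^p)^{1/p}$ over preemptive players of the game with $h$ levels and capacity $k$, where $X$ is the profit. It suffices to consider deterministic players. With no levels there is a single type, so $F_0(k)=k\le2^k$. We show that
$$F_h(k)\le4p\,F_{h-1}(k)+2\sum_{c=1}^kF_{h-1}(c).\tag{2}$$
Induction then gives $F_h(k)\le2^kA^h$, which implies the lemma.

The outermost call presents $Tw$ words. Each of them starts a *subgame*, which is a fresh copy of the game with $h-1$ levels. For subgame $j$ and $c\in[k]$, define $X_{j,c}$ as follows. If the player's holdings within that subgame obeyed capacity $c$ throughout it, $X_{j,c}$ is their number when it ends. Otherwise $X_{j,c}=0$.

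A player with capacity $c$ can earn at least $X_{j,c}$ by imitating ours and quitting just before the first violation. Therefore
$$\mathbb E\big[X_{j,c}^p\mid\text{everything before subgame }j\big]\le F_{h-1}(c)^p.\tag{3}$$
Let $M_c=\max_jX_{j,c}$. Then $\|M_c\|_p\le(Tw)^{1/p}F_{h-1}(c)\le2F_{h-1}(c)$.

Consider the subgames of bad words from which the player still holds something at the end, in order of presentation. Types from different such subgames conflict, so there are at most $k$ of them. Throughout the $s$th one, the player held a copy from each of the previous $s-1$. It thus obeyed capacity $k-s+1$ within the $s$th. So the subgames of bad words contribute at most $\sum_{c=1}^kM_c$, which accounts for the sum in (2).

We turn to the good words. Let $\xi_i$ indicate that, at the end of round $i$ of the outermost call, the player holds something from the subgame whose word is then declared good. Put $Y=\sum_i\xi_i$. The subgames of good words contribute at most $YM_k$.

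At the end of a round, the player holds copies from at most $k$ of its $w$ subgames. So, given everything before the random choice, the expectation of $2^{\xi_i}$ is at most $1+k/w\le1+1/T$.

If subgame $j$ is in round $i$, then $\xi_1,\dots,\xi_{i-1},X_{j,k},\xi_i,\dots,\xi_T$ are determined in this order. Successive conditioning and (3) give
$$\mathbb E\big[2^YX_{j,k}^p\big]\le(1+1/T)^TF_{h-1}(k)^p\le e\,F_{h-1}(k)^p.$$
Since $Y\le p\,2^{Y/p}$, we obtain
$$\mathbb E\big[(YM_k)^p\big]\le p^p\sum_j\mathbb E\big[2^YX_{j,k}^p\big]\le p^p\,Tw\,e\,F_{h-1}(k)^p\le\big(4p\,F_{h-1}(k)\big)^p.$$
The triangle inequality for $\|\cdot\|_p$ now gives (2). ■

**Proof of Theorem 6.1(ii):** Let $T=\max\{512,\lceil\sqrt K\rceil\}$. Use $h$ levels with $T_i=q_i=T$ and $w=KT$. As $K\le T^2$, we have $A\le16\log T+8\le T/2$. By Lemmas 6.2 and 6.5, the ratio is at least $2^{-K-2}(T/A)^h$.

Here $P=(KT^2)^h$, $N\le(2(KT)^T)^h$ and $\delta_0^{-1}\le(4T)^{(K+1)h}$. The network therefore has at most $432K^32^{h\Lambda}$ vertices, where
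$$\Lambda=3(K+1)\log(4T)+12\log(KT^2)+4T\log(KT)+4.$$
Put $\gamma''_K=\Lambda/(K\log(T/A))$, which is at least 3. As $K\to\infty$, we have $\Lambda=(3+o(1))K\log T$ and $\log(T/A)=(1-o(1))\log T$. So $\gamma''_K\to3$.

Take the largest integer $h$ with $432K^32^{h\Lambda}\le n$. If $h<1$, the bound $2^{-K-2}(T/A)^h$ is below 1 and holds trivially. By the maximality of $h$,
$$(T/A)^{h+1}>\big(n/(432K^3)\big)^{1/(\gamma''_KK)}.$$
Since $T=O(\sqrt K)$, the ratio is at least $2^{-O(K)}n^{1/(\gamma''_KK)}$. Both parts of the theorem hold with $\gamma_K=\max\{\gamma'_K,\gamma''_K\}$. ■

## 7 A Lower Bound for Deterministic Algorithms

For general $K$-bounded demands, the deterministic upper and lower bounds of [5] have exponents $\frac1{K-1}$ and $\frac1K$. Adding one small request to the adversary of [5] closes this gap.

**Theorem 7.1** *Let $D\ge2^{K-1}$. On a line of $D$ edges of capacity $K$, with demands in $(0,1]$ and profits equal to demands, every deterministic algorithm has competitive ratio $\Omega(KD^{1/(K-1)})$.*

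**Proof:** Let $r=\lfloor D^{1/(K-1)}\rfloor\ge2$, and take an interval of $r^{K-1}$ edges. First request this interval with demand $1/r$. An algorithm with finite ratio must accept, since the input could end here.

Now process the interval recursively. To process an interval, offer unit requests on it until one is accepted or $K$ have been rejected. In the first case, split it into $r$ equal parts and process each. In the second case, call it a leaf. An interval at depth $K-1$ already carries load $K-1+1/r$, so it must be a leaf.

If $x$ intervals are split, the algorithm earns $x+1/r$, and there are $(r-1)x+1$ leaves. The leaves are edge-disjoint, so
$$OPT\ge K\big((r-1)x+1\big)\ge K(r-1)(x+1/r).$$
The ratio is at least $K(r-1)$. ■

## 8 Conclusion

As a function of the path length, the deterministic ratio of the online $K$-bounded UFP is $\Theta(KD^{1/(K-1)})$ for $D\ge C^K$. One random bit lowers it to $O(KD^{1/K})$. Further randomness, even with preemption and rerouting, gains at most a factor $O((\log D)^{1/K})$. We do not know whether this last factor can be gained when the algorithm chooses the routes.

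As a function of $n$, our bounds determine the randomized exponent in directed networks only up to a constant factor, which tends to 3 as $K$ grows. Our undirected networks are too large to give a polynomial bound in $n$.
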